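# Exponential Expression of Holomorphic Symplectic Maps by Exactly Symplectic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F:[-1,1]^{2d}\to\mathbb R^{2d}$ be an injective symplectic map that extends holomorphically to a Bernstein polyellipse. We approximate $F$ by SympNets, which are symplectic for all values of their weights and have no coordinates besides those of phase space. With $N$ ReLU neurons we obtain the error $O(\exp(-bN^{1/(2d+1)}))$ in $W^{1,\infty}$. With rectified power units, tanh or other smooth activations we obtain $O(\exp(-bN^{1/(2d)}))$ in every $W^{k,\infty}$, and this exponent is optimal for continuously selected weights. These are the exponents proved by Opschoor, Schwab and Zech for networks under no constraint. The proof rests on a quantitative form of the density theorems of Andersén–Lempert and Turaev: $O(n^d)$ polynomial shears of degree $O(n)$ approximate $F$ within $e^{-n}$ on a fixed complex neighbourhood of the cube.

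**Keywords** Symplectic neural networks · Exponential convergence · Hénon maps · Andersén–Lempert theory

## 1 Introduction

Deep neural networks (DNNs) express analytic maps at exponential rates. For maps of $D$ variables that are holomorphic on a Bernstein polyellipse, Opschoor, Schwab and Zech [18] proved that networks of size $N$ reach the $W^{1,\infty}$-error $O(\exp(-bN^{1/(D+1)}))$ with the ReLU activation. With rectified power units (RePUs) they obtained $O(\exp(-bN^{1/D}))$.

Many analytic maps for which surrogates are needed are symplectic, among them the flows and return maps of Hamiltonian systems. Such surrogates are iterated, and accuracy alone is then insufficient: an arbitrarily small loss of symplecticity can turn a stable equilibrium into a sink or a source. One therefore uses architectures that are symplectic by construction.

The usual proofs of expression rates do not apply to these architectures. Every layer is a bijection of phase space, so intermediate results cannot be stored or discarded. Subnetworks cannot be run in parallel and added. They can only be composed, and they do not commute. We show that both rates of [18] hold nonetheless.

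### 1.1 Recent Mathematical Results on Symplectic DNNs

Turaev [23] proved that compositions of polynomial Hénon-like maps are dense among smooth symplectic embeddings of a ball. Berger and Turaev [4] proved density of compositions of shears in the analytic category. The corresponding theory in several complex variables goes back to [1, 9].

Turaev's theorem underlies the universality of SympNets [12] and HénonNets [5]. Universality results for further symplectic architectures are in [8, 10, 21]. These are density statements, and we know of no exponential rate for general analytic symplectic maps by any of these architectures.

For unconstrained networks, exponential rates go back to [16] for smooth activations. For the ReLU they rest on [24]; see [18] and the recent width–depth bounds in [13]. The networks constructed there need not be symplectic.

### 1.2 Contributions of the Present Paper

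Let $F$ be real-analytic, injective and symplectic on $[-1,1]^{2d}$, so that $D=2d$. We prove three results.

* **Polynomial shears** (Theorem 3.4). A composition of $O(n^d)$ polynomial shears of degree $O(n)$ approximates $F$ within $e^{-n}$.
* **ReLU SympNets** (Theorem 3.5). With $N$ neurons the $W^{1,\infty}$-error is $O(\exp(-bN^{1/(2d+1)}))$.
* **RePU and smooth SympNets** (Theorem 3.6). With $N$ neurons the $W^{k,\infty}$-error is $O(\exp(-bN^{1/(2d)}))$. No method with continuously selected parameters has a better exponent, whether it is symplectic or not (Proposition 3.8).

The map $F$ need not be close to the identity, and its domain of holomorphy may be arbitrarily thin. As in [18], weights are arbitrary real numbers.

### 1.3 Outline

Section 2 defines the networks and emulates polynomial shears by them. Section 3 approximates $F$ by polynomial shears and derives the expression rates. Section 4 discusses the origin of the methods, consequences and open questions. A qualitative density lemma is proved in Appendix A.

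### 1.4 Notation

We write $z=(q,p)\in\mathbb R^d\times\mathbb R^d$, $Q=[-1,1]^{2d}$ and $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. A map $F$ is *symplectic* if its Jacobian satisfies $F'^{\top}JF'=J$, almost everywhere in the Lipschitz case.

A holomorphic map is *real* if it is real at real points. Polynomials have real coefficients. The open Bernstein ellipse with semiaxes $\cosh s$ and $\sinh s$ is $\mathcal E_{e^s}=\{\cos\tau:|\operatorname{Im}\tau|<s\}$. Constants $C$ may change between occurrences and never depend on the accuracy, the degree or the network size.

## 2 Symplectic Neural Network Approximations

### 2.1 DNN Architecture

The *kick* and the *drift* with potential $V:\mathbb R^d\to\mathbb R$ are the shears
$$\mathsf K[V](q,p)=(q,\,p+\nabla V(q)),\qquad \mathsf D[V](q,p)=(q+\nabla V(p),\,p).$$
A *polynomial word* is a finite composition of kicks and drifts with polynomial potentials.

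For an activation $\sigma$, a *$\sigma$-SympNet* is a finite composition of *neurons*
$$(q,p)\mapsto\big(q,\ p+c\,a\,\sigma(a\cdot q+b)\big)\quad\text{or}\quad(q,p)\mapsto\big(q+c\,a\,\sigma(a\cdot p+b),\ p\big),\tag{2.1}$$
with $a\in\mathbb R^d$ and $b,c\in\mathbb R$. Its *size* is the number of neurons, each of which has $d+2$ parameters. Consecutive neurons of the same kind form a layer. These are the gradient networks, or G-SympNets, of [12]. The inverse of a SympNet is a SympNet of the same size.

We consider the ReLU $\sigma_1(t)=\max\{0,t\}$ and *curved* activations. We call $\sigma$ curved if it is $C^\infty$ and not affine on some open interval. Examples are the RePUs $\sigma_1^r$ with $r\ge2$, tanh and the logistic function.

### 2.2 DNN Calculus

For $d=1$ we use coordinates $(x,y)$ and describe shears by their *profile* $g$:
$$\mathsf K_g(x,y)=(x,y+g(x)),\qquad \mathsf D_g(x,y)=(x+g(y),y).$$
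We shall use three operations.

*Rescaling.* Conjugation by $(x,y)\mapsto(\alpha x+\beta,\gamma y)$ with $\alpha\gamma\neq0$, or by $(x,y)\mapsto(y,x)$, takes planar SympNets to planar SympNets of the same size. It also preserves the degree of polynomial profiles. In any dimension, conjugation by a dilation takes polynomial words to polynomial words.

*Lifting.* For a unit vector $e\in\mathbb R^d$, let a planar SympNet act on $(e\cdot q,e\cdot p)$ and fix the components of $q$ and $p$ orthogonal to $e$. This gives a SympNet on $\mathbb R^{2d}$ of the same size.

*Rotation.* For $\theta\in\mathbb R^d$ put $\pi_\theta z=(q_i\cos\theta_i+p_i\sin\theta_i)_{i=1}^d$. Let $R_\theta$ rotate each plane $(q_i,p_i)$ so that the position part of $R_\theta z$ is $\pi_\theta z$. The *rotated kick* with potential $V$ is
$$\mathrm{id}+X=R_\theta^{-1}\circ\mathsf K[-V]\circ R_\theta,\qquad X=J\nabla(V\circ\pi_\theta).\tag{2.2}$$
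Its inverse is $\mathrm{id}-X$. Every matrix in $SL_2(\mathbb R)$ is a product of four linear shears, so $R_\theta$ is a product of $4d$ lifted linear shears.

The next lemma reduces polynomial kicks to planar ones.

**Lemma 2.1** *For $m\in\mathbb N$ there are $(m+1)^{d-1}$ unit vectors $e_l$ such that every polynomial $V$ of degree at most $m$ satisfies $\nabla V(q)=\sum_l e_l\,g_l(e_l\cdot q)$. The polynomials $g_l$ have degree less than $m$, depend linearly on $V$, and have coefficients bounded by $C^m\|V\|_{L^\infty([-1,1]^d)}$.*

*Proof* Up to a multinomial coefficient, $q^\nu$ is the coefficient of $t_2^{\nu_2}\cdots t_d^{\nu_d}$ in $(q_1+t_2q_2+\dots+t_dq_d)^{|\nu|}$. Recover this coefficient by Lagrange interpolation on the grid $\{0,1/m,\dots,1\}^{d-1}$. The univariate Lagrange polynomials have monomial coefficients at most $(4e)^m$, and those of $V$ are at most $C^m\|V\|_{L^\infty}$. Normalize the vectors $(1,t)$ and differentiate. $\square$

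Thus $\mathsf K[V]$ is exactly the composition of the lifts of the $\mathsf K_{g_l}$.

### 2.3 ReLU DNN Approximation of Polynomial Kicks

In this subsection a *network* is a planar ReLU SympNet. Let $\operatorname{cost}(g)$ be the least $N$ such that, on each compact set, $\mathsf K_g$ coincides with some network of size at most $N$. By rescaling, the same number applies to $\mathsf D_g$.

The cost is subadditive. It does not increase under scalar multiplication or invertible affine changes of variable. A continuous piecewise affine function with $k$ breakpoints costs at most $k+4$. On any compact set, a composition of shears coincides with a network whose size is at most the sum of their costs.

#### 2.3.1 Folding

A bijection can use one shear in two places at once.

**Lemma 2.2** *If $g$ vanishes on $(-\infty,\eta]$ for some $\eta>0$, then $x\mapsto g(x)-g(-x)$ costs at most $\operatorname{cost}(g)+C$, with an absolute constant $C$.*

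*Proof* Put $\kappa=\eta/6$. After rescaling $y$, we may assume that $|y|\le\kappa/2$ and $|g(|x|)|\le\kappa/2$ on the given compact set. Define $\Phi(x,y)=(x_1,y_2)$ by the three shears
$$y_1=y+\max\{-\kappa,\min\{x,\kappa\}\},\qquad x_1=x-|y_1|,\qquad y_2=y_1+|x_1|.$$
For $|y|\le\kappa$ and $|x|\ge2\kappa$, substitution gives
$$\Phi(x,y)=\big(x-\kappa-\operatorname{sgn}(x)\,y,\ |x|\big).$$
Hence $\mathsf D_{-g}(\Phi(x,y))=\Phi(x,\,y+g(x)-g(-x))$ at the points of the compact set with $|x|\ge2\kappa$.

For $|x|<2\kappa$ we have $y_2\le6\kappa=\eta$, and both sides of this identity equal $\Phi(x,y)$. So $\Phi^{-1}\circ\mathsf D_{-g}\circ\Phi$ is the required kick. $\square$

**Corollary 2.3** *The following profiles cost at most $C(k+1)$.*

*(a) $\sum_{0\le i<2^k}(-1)^i\beta(\cdot-i\ell)$, where $\beta$ is an even hat or trapezoid supported in $(-\ell/2,\ell/2)$.*

*(b) $\sum_{0\le i<2^k}\varphi(\cdot-8ih)$, where $\varphi(x)=\max\{0,1-|x|/h\}$.*

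*Proof* For (a), translate the sum by $\ell/2$ and apply Lemma 2.2. Up to sign and translation, the result is the sum with $2^{k+1}$ terms. Induction gives the claim.

For (b), note that $\varphi$ is a combination of seven translates of $\varphi(4\,\cdot)$. By (a), the alternating sums of $2^{k+3}$, $2^{k+2}$ and $2^{k+1}$ translates of $\varphi$, with spacings $h$, $2h$ and $4h$, cost $O(k+1)$. The plain sum with spacing $h$ is a trapezoid. The mean of a plain sum and the corresponding alternating sum is a plain sum with twice the spacing. Take this mean three times. $\square$

#### 2.3.2 Moving Finitely Many Boxes

The next two lemmas prescribe a network on disjoint sets and leave it uncontrolled elsewhere.

**Lemma 2.4** *Let $X_-$ and $X_+$ be compact sets strictly to the left and to the right of a vertical line. Let $\lambda>0$ and $t\in\mathbb R$. For every sufficiently large $T$, some network of absolutely bounded size fixes $X_-$ pointwise and acts on $X_+$ as $(x,y)\mapsto(\lambda x+t,\ y/\lambda+T)$.*

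*Proof* If a vertical line separates two compact sets, a kick with two breakpoints fixes the first and acts on the second as any given affine kick. The same holds for drifts and horizontal lines.

Raise $X_+$ by $T$, and then move it to the right by $T$. Write $\operatorname{diag}(\lambda,1/\lambda)$ as a product of four linear shears, and apply these to the second set with $(T,T)$ as origin. For large $T$ the sets stay separated in both coordinates during these four steps. Finally move the second set horizontally by $t-T$. $\square$

**Lemma 2.5** *Let $x_i=x_0+i\ell\in[-2,2]$ for $0\le i<2^k$. Let $0<w<\ell/2$, $a\le-6$ and $P\in\mathbb N$. There are numbers $v_i$ with*
$$|v_i-(x_i-a)^{-1}|\le2^{-P}$$
*and the following property. For all $c\in\mathbb R$ and $R>0$, some network of size at most $C(k+P)$ translates each box $[x_i-w,x_i+w]\times[-R,R]$ by $(0,cv_i)$.*

*Proof* We define the $v_i$ in Step 1, spread out the boxes in Step 2, and construct the network in Step 3.

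**Step 1.** Put $u_i=(x_i-a)/(x_0-a)\in[1,2]$ and $r_j=2^{2^{-j}}$. Start from $u_i$ and, for $j=1,\dots,P$, divide the current value by $r_j$ whenever it exceeds $r_j$. Since $r_{j-1}=r_j^2$, the value lies in $[1,r_j]$ after step $j$.

Write the final value as $\lambda_iu_i$ and set $v_i=\lambda_i/(x_0-a)$. Then $1\le v_i(x_i-a)\le r_P\le1+2^{-P}$, which gives the stated bound.

**Step 2.** Replace $R$ by $R+|c|$. Apply Lemma 2.4 with $\lambda=1$ to move the right half of the boxes above the left half, and repeat this until one column remains. After $k$ steps, box $i$ has been raised by $\sum_jb_j(i)T_j$, where the $b_j(i)$ are the binary digits of $i$.

For large $\Gamma$, do the same with congruent boxes centred at $(\Gamma u_i,0)$, choosing the $T_j$ large enough for both families. Compose the first stacking, a horizontal translation, and the inverse of the second stacking. This network has size $O(k+1)$ and translates box $i$ to the box centred at $(\Gamma u_i,0)$.

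**Step 3.** Perform the divisions of Step 1 by $P$ applications of Lemma 2.4, with $\lambda=1/r_j$ and $t=0$. Only finitely many values occur, and the widths of the boxes never grow. So for large $\Gamma$ a vertical line separates the two groups of boxes at every step.

The resulting network $\Phi$, including Step 2, acts on box $i$ as $(x,y)\mapsto(\lambda_ix+t_i,\ y/\lambda_i+T'_i)$. Apply $\Phi$, translate vertically by $c/(x_0-a)$, and apply $\Phi^{-1}$. This translates the original box $i$ by $(0,cv_i)$, because its translate stays within the enlarged box. $\square$

#### 2.3.3 Polynomial Kicks

We now conjugate compactly supported maps by the networks of Lemma 2.5. The uncontrolled behaviour between the boxes then cancels exactly.

**Proposition 2.6** *Let $g$ be a polynomial of degree less than $m$ with $\|g\|_{L^\infty([-1,1])}\le e^m$. There is a continuous piecewise affine $\tilde g$ with*
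$$\|g-\tilde g\|_{W^{1,\infty}([-1,1])}\le e^{-m},\qquad\operatorname{cost}(\tilde g)\le Cm^2 .$$

*Proof* In Step 1 we express $\tilde g$ through values of a primitive of $g$. In Step 2 we tabulate these values. In Step 3 we turn their binary digits into kicks.

**Step 1.** Let $H'=g$ and $H(0)=0$. By Bernstein's growth estimate, $H$ and its first three derivatives are bounded by $C^m$ on the complex disc $|x|\le11$.

Let $h=2^{-k}$, $\eta=h^3$, $x_i=ih\in[-2,2)$ and $\varphi_i=\varphi(\cdot-ih)$. Suppose that $|y_i-H(x_i)-c_0|\le\eta$ for all $i$ and some constant $c_0$. Put
$$\tilde g=h^{-1}\sum_i y_i\,(\varphi_{i-1}-\varphi_i).\tag{2.3}$$
On $[-1,1]$ this function has the nodal values $(y_{i+1}-y_i)/h$. By Taylor's formula its $W^{1,\infty}$-distance from $g$ is at most $C^mh+C\eta/h^2$. This is at most $e^{-m}$ for a suitable $k=O(m)$, which we now fix.

**Step 2.** Let $a_j=-10-j/M$ for $1\le j\le M$, and let $\omega(x)=\prod_j(x-a_j)$. Let $r$ be the Taylor polynomial of $H\omega$ at $0$ of degree $M-1$.

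On $|x|=11$ we have $|H\omega|\le C^m22^M$. Cauchy's estimates give $|H\omega-r|\le2C^m4^M$ on $[-2,2]$, where $|\omega|\ge8^M$. So for some $M=O(m)$,
$$\Big|H(x)-\sum_{j=1}^M\frac{c_j}{x-a_j}\Big|\le\frac\eta4\quad\text{on }[-2,2],\qquad c_j=\frac{r(a_j)}{\omega'(a_j)} .$$
Here $|r(a_j)|\le MC^m22^M$ and $|\omega'(a_j)|=(j-1)!\,(M-j)!\,M^{1-M}\ge(2e)^{-M}$. Hence $|c_j|\le C^m$.

Split the indices $i$ into their eight residue classes modulo $8$. Apply Lemma 2.5 to each class and each pole $a_j$, with $\ell=8h$ and $w=3h$, and call the resulting numbers $v_{j,i}$. For a sufficiently large $P=O(m)$, the sums $t_i=\sum_jc_jv_{j,i}$ satisfy $|t_i-H(x_i)|\le\eta/2$.

Choose $A\le C^m$ and $c_0$ such that all $s_i=(t_i+c_0)/A$ are irrational and lie in $(0,1)$. The bound on $A$ does not depend on $P$, so we may assume $A2^{-P}\le\eta/2$. With $\operatorname{dig}_l$ denoting the $l$th binary digit, the numbers
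$$y_i=A\sum_{l=1}^P2^{-l}\operatorname{dig}_l(s_i)$$
are admissible in Step 1.

**Step 3.** Fix one residue class, and let $i$ range over it. Its contribution to (2.3) is
$$f=\sum_{l=1}^P\alpha_l\sum_i\operatorname{dig}_l(s_i)\,(\varphi_{i-1}-\varphi_i),\qquad\alpha_l=A2^{-l}/h .$$
It suffices to realize $\mathsf K_f$ on an arbitrary square $[-R,R]^2$ with $O(m^2)$ neurons.

Put $R'=R+2A/h$ and $I_i=[x_i-3h,x_i+3h]$. Choose $\Lambda$ so large that every $\Lambda s_i$ has distance greater than $R'+1$ from $2^{-P}\Lambda\mathbb Z$.

Let $\chi_l:\mathbb R\to[0,h]$ vanish outside $[0,\Lambda]$, and let it equal $h\operatorname{dig}_l(y/\Lambda)$ at all $y\in[0,\Lambda]$ at distance at least $1$ from $2^{-l}\Lambda\mathbb Z$. We take for $\chi_l$ one wide trapezoid of height $h/2$ minus an alternating sum of $2^l$ narrow ones. Let $\psi=\sum_i\varphi_i$. By Corollary 2.3, both $\chi_l$ and $\psi$ cost $O(m)$. The commutator
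$$Z_l=\mathsf K_{\alpha_l\psi}^{-1}\circ\mathsf D_{\chi_l}^{-1}\circ\mathsf K_{\alpha_l\psi}\circ\mathsf D_{\chi_l}$$
has two properties.

(i) It fixes every point outside $\bigcup_iI_i\times[-R',\Lambda+R']$. Indeed, if $x\notin\bigcup_iI_i$, both kicks act trivially. If $y\notin[-R',\Lambda+R']$, both drifts act trivially.

(ii) If $x\in I_i$ and $|y-\Lambda s_i|\le R'-\alpha_l$, both drifts move the point by the distance $h\operatorname{dig}_l(s_i)$. Therefore
$$Z_l(x,y)=\big(x,\ y+\alpha_l\operatorname{dig}_l(s_i)(\varphi_{i-1}-\varphi_i)(x)\big).$$

Compose the networks of Lemma 2.5 for the $M$ poles with one vertical translation. This gives a network $\Xi$ of size $O(m^2)$ that translates each box $B_i=I_i\times[-\Lambda-R',\Lambda+R']$ by $(0,\Lambda s_i)$. We claim that
$$\Xi^{-1}\circ Z_P\circ\dots\circ Z_1\circ\Xi=\mathsf K_f\quad\text{on }[-R,R]^2 .\tag{2.4}$$

For a point in some $B_i$, this follows from (ii), since $\sum_l\alpha_l\le A/h$.

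Any other point of the square has $f(x)=0$. As $\Xi$ is injective, it maps that point outside $\bigcup_i\Xi(B_i)$, and $\Xi(B_i)\supset I_i\times[-R',\Lambda+R']$. By (i), every $Z_l$ fixes the image, and $\Xi^{-1}$ returns it to its starting position.

This proves (2.4). Its left side consists of two networks of size $O(m^2)$ and $4P$ shears of cost $O(m)$. $\square$

**Corollary 2.7** *Let $V$ be a polynomial on $\mathbb R^d$ of degree at most $m$, bounded by $e^m$ on $[-1,1]^d$. For $R\ge1$, some ReLU SympNet of size at most $C(d,R)\,m^{d+1}$ is within $e^{-m}$ of $\mathsf K[V]$ in $W^{1,\infty}([-R,R]^{2d})$. The same holds for drifts and rotated kicks.*

*Proof* Apply Proposition 2.6, with $Cm$ in place of $m$, to the polynomials $g_l(R\sqrt d\,\cdot)$ of Lemma 2.1. The lifted networks coincide with kicks on arbitrarily large compact sets, so their errors add. Drifts follow by symmetry. The rotations in (2.2) are realized exactly. $\square$

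### 2.4 RePU and Smooth DNN Emulation of Polynomial Kicks

Call a planar shear *quadratic* if its profile is a polynomial of degree at most two.

**Proposition 2.8** *If $g$ is a polynomial of degree less than $m$, then $\mathsf K_g$ is a locally uniform limit on $\mathbb C^2$ of compositions of $10m+1$ quadratic shears.*

*Proof* The set $\mathcal W$ of such limits is closed and invariant under rescaling. In Step 1 we find a linear space of kicks in $\mathcal W$. In Step 2 we show that their rescalings approach $\mathsf K_g$.

**Step 1.** The map $T(x,y)=(x+y+x^2,\ y+x^2)$ is a composition of two quadratic shears. Let $u_j(x)$ be the first component of $T^j(x,0)$. For real $c_0,\dots,c_{2m}$, let $\tau_j$ be the translation by $(0,\epsilon c_j)$, and put
$$W_\epsilon=T^{-2m}\circ\tau_{2m}\circ T\circ\tau_{2m-1}\circ\dots\circ T\circ\tau_0 .$$
This map is polynomial in $(\epsilon,x,y)$, and
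$$W_\epsilon=\mathrm{id}+\epsilon\sum_jc_j\big((T^j)'\big)^{-1}\tbinom01+O(\epsilon^2).$$
Since $\det T'=1$, the second component of the sum equals $\sum_jc_ju_j'(x)$ at $(x,0)$. With $E(x,y)=(x,\epsilon y)$, it follows that $E^{-1}\circ W_\epsilon\circ E$ converges to the kick with profile $\sum_jc_ju_j'$ as $\epsilon\to0$. This kick therefore belongs to $\mathcal W$.

**Step 2.** We have $u_{j+1}-2u_j+u_{j-1}=u_j^2$ with $u_{-1}=u_0=x$. Write $u_j(x)=\sum_{k\ge1}P_k(j)x^k$. Then $P_1=1$, and the second difference of $P_k$ is $\sum_{a+b=k}P_aP_b$. By induction, $P_k$ is a polynomial in $j$ of degree exactly $2k-2$, with positive leading coefficient. So $P_1,\dots,P_m$ are linearly independent on $\{0,\dots,2m\}$.

Let $H=\sum_{k=1}^mH_kx^k$ be a primitive of $g$. For $0<\eta<1$, choose $c_j=O(\eta^{-m})$, linear in $H$, with $\sum_jc_jP_k(j)=\eta^{-k}H_k$ for $k\le m$. Then $\sum_jc_ju_j(\eta x)=H(x)+O(\eta)$ coefficientwise. Rescale the kick of Step 1 and let $\eta\to0$. $\square$

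**Corollary 2.9** *Let $\sigma$ be curved. On any compact set and in any $C^k$-norm, a kick, drift or rotated kick with potential of degree at most $m$ is a limit of $\sigma$-SympNets of size at most $C(d)\,m^d$.*

*Proof* By Lemma 2.1 and Proposition 2.8, it suffices to treat a profile $\gamma_0+\gamma_1t+\gamma_2t^2$. Choose $b$ in an interval of smoothness such that $\sigma(b)\sigma'(b)\sigma''(b)\ne0$. Solve the Vandermonde system
$$\sum_{j=1}^3c_j\,(jw)^i\,\sigma^{(i)}(b)/i!=\gamma_i,\qquad i=0,1,2 .$$
Then $c_j=O(w^{-2})$. So $\sum_jc_j\sigma(b+jwt)$ converges to the profile as $w\to0$, locally uniformly with all derivatives. $\square$

## 3 Exponential Expression Rate Bounds

Throughout this section, $F:Q\to\mathbb R^{2d}$ is injective and symplectic and extends holomorphically to a Bernstein polyellipse. The last condition is equivalent to real-analyticity on the closed cube.

### 3.1 Polynomial Approximation

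We shall correct the error by rotated kicks about $\log n$ times. For the domain of holomorphy to survive, each correction must use up an arbitrarily small part of it. This is possible near the product of real discs
$$\mathbb D=\{z\in\mathbb R^{2d}:q_i^2+p_i^2\le1\text{ for all }i\}.$$
For $0<s\le1$ put
$$\Omega_s=\{z\in\mathbb C^{2d}:\pi_\theta z\in(\mathcal E_{e^s})^d\text{ for all }\theta\in\mathbb R^d\},\qquad\|f\|_s=\sup_{\Omega_s}|f| .$$
These sets are open, bounded and convex, and they shrink to $\mathbb D$ as $s\to0$. The support function of $\mathcal E_{e^s}$ in direction $\alpha$ is $(\cosh^2s-\sin^2\alpha)^{1/2}$. Hence
$$\operatorname{dist}(\Omega_{s-\delta},\ \mathbb C^{2d}\setminus\Omega_s)\ge\cosh s-\cosh(s-\delta)\ge\delta^2/2 .\tag{3.1}$$

We use a theorem of Logan and Shepp [14]. Let $U_k$ be the Chebyshev polynomials of the second kind. The functions
$$U_k\big(q\cos\tfrac{j\pi}{k+1}+p\sin\tfrac{j\pi}{k+1}\big),\qquad0\le j\le k,\quad k\ge0,$$
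form an orthonormal basis of $L^2$ on the unit disc with normalized area measure. Those with $k\le m$ span the polynomials of degree at most $m$.

**Lemma 3.1** *Let $H$ be real, holomorphic and bounded on $\Omega_s$. Let $\Theta_m=\{j\pi/(m+1):0\le j\le m\}^d$. There are polynomials $V_\theta$, $\theta\in\Theta_m$, of degree at most $m$ in each variable and linear in $H$, such that for $0<\delta<s$*
$$\sum_\theta\|V_\theta\circ\pi_\theta\|_{s-\delta}\le C\delta^{-3d}\|H\|_s,\qquad\Big\|H-\sum_\theta V_\theta\circ\pi_\theta\Big\|_{s-\delta}\le C\delta^{-3d}e^{-\delta m/2}\|H\|_s .$$
*Here $C=C(d)$. If $H$ is a polynomial of degree at most $m$, the remainder vanishes.*

*Proof* For $\nu\in\mathbb N_0^d$ put $U_\nu(x)=\prod_iU_{\nu_i}(x_i)$ and $w_\nu=\prod_i(\nu_i+1)$. Let $a_\nu(\theta)$ be the mean of $H\cdot(U_\nu\circ\pi_\theta)$ over $\mathbb D$. We bound these coefficients in Step 1 and sum the expansion in Step 2.

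**Step 1.** Let $d=1$ and $e=(\cos\theta,\sin\theta)$. Parametrize the disc by $z(\tau,r)=e\cos\tau+e^\perp r\sin\tau$. The Jacobian is $\sin^2\tau$, so
$$a_k(\theta)=\frac1{4\pi}\int_{-1}^1\int_{-\pi}^{\pi}H(z(\tau,r))\,\big(\cos k\tau-\cos(k+2)\tau\big)\,d\tau\,dr .$$
Each projection $\pi_\phi z(\tau,r)$ has the form $\varrho\cos(\tau-\tau_0)$ with $0\le\varrho\le1$ and $\tau_0$ real. Hence $z(\tau,r)\in\Omega_s$ for $|\operatorname{Im}\tau|<s$. Shifting the contour gives $|a_k(\theta)|\le2e^{-sk}\|H\|_s$.

For general $d$, the same argument in each plane gives
$$|a_\nu(\theta)|\le2^de^{-s|\nu|}\|H\|_s .$$

**Step 2.** The function $\theta\mapsto a_\nu(\theta)U_\nu(\pi_\theta z)$ is $\pi$-periodic in $\theta_i$ and has trigonometric degree at most $2\nu_i$. Its mean over equispaced points in $[0,\pi)$ is therefore the same for any number of points greater than $\nu_i$. By the theorem of Logan and Shepp, $H=\sum_\nu H_\nu$ in $L^2(\mathbb D)$, where
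$$H_\nu=\frac{w_\nu}{(m+1)^d}\sum_{\theta\in\Theta_m}a_\nu(\theta)\,U_\nu\circ\pi_\theta\qquad\text{for any }m\ge|\nu|_\infty .$$
On $\Omega_{s-\delta}$ we have $|U_\nu\circ\pi_\theta|\le w_\nu e^{(s-\delta)|\nu|}$. So the norms of the terms of $H_\nu$ sum to at most $2^dw_\nu^2e^{-\delta|\nu|}\|H\|_s$. The series thus converges uniformly on $\Omega_{s-\delta}$, and its sum is $H$ by the identity theorem.

Put $V_\theta=(m+1)^{-d}\sum_{|\nu|_\infty\le m}w_\nu a_\nu(\theta)U_\nu$. Both bounds follow from $\sum_\nu w_\nu^2e^{-\delta|\nu|/2}\le C\delta^{-3d}$. $\square$

**Lemma 3.2** *Let $\kappa=6d+12$. There is $C_0=C_0(d)$ with the following property. Let $G$ be real, holomorphic and symplectic on $\Omega_s$, with $\|G-\mathrm{id}\|_s\le\varepsilon$. Let $0<\delta<s$ and suppose $C_0\delta^{-\kappa}\varepsilon\le1$.*

*Then for each $m$ there is a composition $S$ of $(m+1)^d$ rotated kicks $\mathrm{id}+X_\theta$, with potentials $V_\theta$ of degree at most $dm$, such that*
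$$\|S^{-1}\circ G-\mathrm{id}\|_{s-\delta}\le C_0\delta^{-\kappa}\varepsilon\,(\varepsilon+e^{-\delta m/8}),$$
$$\sum_\theta\big(\|X_\theta\|_{C^2(\Omega_{s-\delta})}+\|V_\theta\|_{L^\infty([-1,1]^d)}\big)\le C_0\delta^{-\kappa}\varepsilon .$$

*Proof* Write $G=\mathrm{id}+g$ and $w=-Jg$. Symplecticity of $G$ means $w'-w'^\top=g'^\top Jg'$. The function $H(z)=\int_0^1w(tz)\cdot z\,dt$ satisfies $\|H\|_s\le C\varepsilon$ and
$$\nabla H(z)=w(z)+\int_0^1t\,(w'^\top-w')(tz)\,z\,dt .$$
By (3.1) and Cauchy's estimate, $\|g-J\nabla H\|_{s-\delta/2}\le C\delta^{-4}\varepsilon^2$.

Apply Lemma 3.1 to $H$ with $\delta/4$ in place of $\delta$. This gives the bound on the $V_\theta$. For $X_\theta=J\nabla(V_\theta\circ\pi_\theta)$, Cauchy's estimate yields
$$\sum_\theta\|X_\theta\|_{C^2(\Omega_{s-\delta/2})}\le\mu:=C\delta^{-3d-6}\varepsilon,$$
$$\Big\|g-\sum_\theta X_\theta\Big\|_{s-\delta/2}\le C\delta^{-4}\varepsilon^2+C\delta^{-3d-2}e^{-\delta m/8}\varepsilon .$$

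Let $S^{-1}$ be the composition of the maps $\mathrm{id}-X_\theta$ in any fixed order. For large $C_0$ we have $\varepsilon+\mu<\delta^2/8$. If $z\in\Omega_{s-\delta}$, all intermediate points in the evaluation of $S^{-1}(G(z))$ therefore lie within $\varepsilon+\mu$ of $z$, and hence in $\Omega_{s-\delta/2}$. It follows that
$$\Big|S^{-1}(G(z))-G(z)+\sum_\theta X_\theta(z)\Big|\le\mu(\varepsilon+\mu).$$
Combining the est two estimates proves the lemma. $\square$

To start the iteration we need a qualitative statement of Andersén–Lempert type. It is proved in Appendix A.

**Lemma 3.3** *Let $G$ be real-analytic, injective and symplectic near $\mathbb D$. There is $s\in(0,1]$ such that $G$ is holomorphic on $\Omega_s$ and, for every $\varepsilon>0$, some polynomial word $A$ satisfies $\|A^{-1}\circ G-\mathrm{id}\|_s\le\varepsilon$.*

**Theorem 3.4** *There are a complex neighbourhood $\mathcal U$ of $Q$, polynomial words $A$ and $B$, and a constant $C$, depending only on $F$, such that the following holds. For every $n\in\mathbb N$ there are $L\le Cn^d$ rotated kicks $S_l=\mathrm{id}+X_l$, with polynomial potentials of degree at most $Cn$, such that*
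$$\|F-A\circ S_1\circ\dots\circ S_L\circ B\|_{L^\infty(\mathcal U)}\le Ce^{-n}.\tag{3.2}$$
*The potentials are bounded by $C$ on $[-1,1]^d$. Moreover, there is a bounded convex open set $\Omega$, independent of $n$, with $\sum_l\|X_l\|_{C^2(\Omega)}\le C$. It contains the $1/C$-neighbourhood of $S_l\circ\dots\circ S_L\circ B(Q)$ for every $l\le L+1$.*

*Proof* Step 1 passes from the cube to a product of discs. Step 2 carries out the iteration. Step 3 counts the factors and bounds the error.

**Step 1.** The map $F$ is analytic, injective and symplectic on $(-a,a)^{2d}$ for some $a>1$. Let $r=2a/\sqrt\pi$ and $\gamma(q)=a^{-1}\int_0^q\sqrt{r^2-t^2}\,dt$. The Knothe–Rosenblatt map
$$(q,p)\mapsto(\gamma(q),\ p/\gamma'(q))$$
is an analytic, area-preserving diffeomorphism from the open disc of radius $r$ onto $(-a,a)^2$. Let $\Psi$ be its $d$-fold product. Choose $1<r_1<r_2<r_3<r$ with $\Psi^{-1}(Q)\subset r_1\mathbb D$.

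By Lemma 3.3 and dilation, there is a polynomial word $B$ for which $B\circ\Psi$ is as close to the identity on $r_3\mathbb D$ as we wish. Then $B(Q)\subset r_2\mathbb D$. By Brouwer's fixed point theorem, also $r_2\mathbb D\subset B(\Psi(r_3\mathbb D))$. Thus $F\circ B^{-1}$ is analytic, injective and symplectic near $r_2\mathbb D$.

Conjugating by a dilation changes only constants, so we now take $r_2=1$. Let $s$ be given by Lemma 3.3 for $F\circ B^{-1}$.

**Step 2.** Put $n_j=n_0(3/2)^j$ and $\varepsilon_j=e^{-n_j}$. Choose $n_0\ge1$, depending only on $d$ and $s$, so large that
$$2C_0\big(8(j+1)^2/s\big)^\kappa\varepsilon_j^{1/2}\le1\quad(j\ge0),\qquad\sum_{j\ge0}\varepsilon_j^{1/2}\le s^2/200 .\tag{3.3}$$
By Lemma 3.3, fix $A$ such that $G_0=A^{-1}\circ F\circ B^{-1}$ satisfies $\|G_0-\mathrm{id}\|_s\le\varepsilon_0$.

Given $n$, let $j_*$ be the least index with $n_{j_*}\ge n$. For $0\le j<j_*$ put
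$$\delta_j=\frac s8\Big(\frac1{(j+1)^2}+\frac1{(j_*-j)^2}\Big),\qquad m_j=\lceil8n_j/\delta_j\rceil .$$
Then $\sum_j\delta_j<s/2$. Let $s_j=s-\sum_{i<j}\delta_i$.

Suppose that $\|G_j-\mathrm{id}\|_{s_j}\le\varepsilon_j$. By (3.3), Lemma 3.2 applies with $\delta_j$ and $m_j$. It gives a word $S^{(j)}$ such that $G_{j+1}=(S^{(j)})^{-1}\circ G_j$ satisfies
$$\|G_{j+1}-\mathrm{id}\|_{s_{j+1}}\le2C_0\delta_j^{-\kappa}\varepsilon_j^2\le\varepsilon_{j+1}.$$
The map $G_{j+1}$ is again real and symplectic, so the induction continues. The norms of the fields and potentials in $S^{(j)}$ sum to at most $\varepsilon_j^{1/2}$. List the factors of $S^{(0)}\circ\dots\circ S^{(j_*-1)}$ as $S_1,\dots,S_L$.

**Step 3.** With $i=j_*-j$ we have $m_j+1\le Cn\,i^2(2/3)^i$. Hence all degrees are at most $Cn$, and
$$L=\sum_j(m_j+1)^d\le Cn^d .$$

Take $\Omega=\Omega_{s/2}$. By (3.3), $\sum_l\|X_l\|_{C^2(\Omega)}\le s^2/200$. By (3.1), $\Omega_{s/4}$ has distance at least $s^2/32$ from the complement of $\Omega$. For $z\in\Omega_{s/4}$, the successive images of $z$ and of $G_{j_*}(z)$ under $S_L,\dots,S_1$ therefore stay in $\Omega$, at distance at least $s^2/50$ from its boundary.

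The distance between these two sequences of images grows by a factor at most $\prod_l(1+\|X_l'\|_{L^\infty(\Omega)})\le2$. Since $G_0=S_1\circ\dots\circ S_L\circ G_{j_*}$, we obtain
$$\|G_0-S_1\circ\dots\circ S_L\|_{s/4}\le2e^{-n}.$$
The polynomial map $A$ is Lipschitz on $\Omega$, and $B$ maps a complex neighbourhood of $Q$ into $\Omega_{s/4}$. This proves (3.2). $\square$

### 3.2 ReLU DNN Approximation

**Theorem 3.5** *Let $F:[-1,1]^{2d}\to\mathbb R^{2d}$ be injective and symplectic, with a holomorphic extension to a Bernstein polyellipse. There are $b,C>0$ such that, for every $N\in\mathbb N$, some ReLU SympNet $\tilde F_N$ of size at most $N$ satisfies*
$$\|F-\tilde F_N\|_{W^{1,\infty}([-1,1]^{2d})}\le C\exp\big(-bN^{1/(2d+1)}\big).$$

*Proof* We construct a network for each $n$ in Step 1, bound its error in Step 2, and choose $n$ in Step 3.

**Step 1.** Take the word in (3.2). By Cauchy's estimate, its error in $W^{1,\infty}(Q)$ is at most $Ce^{-n}$.

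Apply Corollary 2.7 with $m=\lceil Cn\rceil$ to every $S_l$ and to every factor of $A$ and $B$. Use a fixed cube that contains $\Omega\cap\mathbb R^{2d}$ and a neighbourhood of all intermediate images of $Q$. Each factor is then approximated within $\eta=e^{-2n}$ in $W^{1,\infty}$. The composed network has size at most $Cn^d\cdot n^{d+1}$.

**Step 2.** All networks involved are bi-Lipschitz, so the chain rule holds almost everywhere. The words $A$ and $B$ have a fixed number of smooth factors. They contribute $O(\eta)$ and amplify other errors by a constant.

For the middle factors we use $\prod_l(1+\|X_l'\|)\le C$. By induction along the composition, the exact and the perturbed intermediate points differ by at most $C(L+1)\eta$. In particular, the perturbed points stay in $\Omega$ for large $n$.

The exact and perturbed Jacobians of the $l$th factor, each taken at its own point, then differ by at most $\eta+C(L+1)\eta\,\|X_l\|_{C^2(\Omega)}$. These differences sum to at most $C(L+1)\eta$. Telescoping the product of the Jacobians bounds the total $W^{1,\infty}$-error of the emulation by $C(L+1)\eta\le Ce^{-n}$.

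**Step 3.** Take the largest $n$ for which the size bound $Cn^{2d+1}$ does not exceed $N$. For the finitely many small $N$, take the identity map and enlarge $C$. $\square$

### 3.3 RePU and Smooth DNN Approximation

**Theorem 3.6** *Let $F$ be as in Theorem 3.5 and let $\sigma$ be curved. There is $b>0$ such that, for all $k\in\mathbb N_0$ and $N\in\mathbb N$, some $\sigma$-SympNet $\tilde F_N$ of size at most $N$ satisfies*
$$\|F-\tilde F_N\|_{W^{k,\infty}([-1,1]^{2d})}\le C(F,k)\exp\big(-bN^{1/(2d)}\big).$$

*Proof* By Cauchy's estimate, the word in (3.2) has error at most $C(F,k)e^{-n}$ in $W^{k,\infty}(Q)$. By Corollary 2.9, it is a $C^k$-limit on $Q$ of $\sigma$-SympNets of size at most $Cn^d\cdot n^d$. Choose $n$ as in the previous proof. $\square$

For a bounded complex neighbourhood $\mathcal U$ of $Q$, let $\mathcal S(\mathcal U,\varepsilon)$ be the set of real holomorphic symplectic maps with $\|F-\mathrm{id}\|_{L^\infty(\mathcal U)}\le\varepsilon$. We give it the topology of this norm.

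**Remark 3.7** (Continuous weights) On $\mathcal S(2\Omega_1,\varepsilon)$, with $\varepsilon$ small in terms of $d$, Theorem 3.6 holds with uniform constants, one architecture for each $N$, and weights continuous in $F$.

Indeed, we can take $A=B=\mathrm{id}$, and the numbers $\delta_j$ and $m_j$ do not depend on $F$. The potentials in Lemma 3.2 are continuous in $G$. The limits in Section 2.4 are uniform on bounded sets of coefficients. Once the small parameters there are fixed, the weights are affine in these coefficients.

For this class the exponent is sharp. The argument is that of [6].

**Proposition 3.8** *Let $\mathsf E:\mathcal S(\mathcal U,\varepsilon)\to\mathbb R^N$ be continuous, and let $\mathsf R:\mathbb R^N\to L^\infty(Q;\mathbb R^{2d})$ be arbitrary. Then, with $C=C(\mathcal U,\varepsilon)$,*
$$\sup_{F\in\mathcal S(\mathcal U,\varepsilon)}\|F-\mathsf R(\mathsf E(F))\|_{L^\infty(Q)}\ge\exp\big(-CN^{1/(2d)}\big).$$

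*Proof* Let $m$ be minimal with $(m+1)^{2d}\ge N+2$. The polynomials $H$ with $H(0)=0$ and degree at most $m$ in each variable form a space of dimension at least $N+1$. Consider the sphere $\|\nabla H\|_{L^\infty(Q)}=\eta$ in this space.

On the $1$-neighbourhood of $\mathcal U$, the first and second derivatives of such an $H$ are at most $C_1^m\eta$, with $C_1=C_1(\mathcal U)\ge1$. Take $\eta=\frac12\min\{\varepsilon,1\}\,C_1^{-2m}$. The time-one map $F_H$ of $J\nabla H$ then belongs to $\mathcal S(\mathcal U,\varepsilon)$, and
$$\|F_H-\mathrm{id}-J\nabla H\|_{L^\infty(Q)}\le C_1^{2m}\eta^2\le\eta/2 .$$
Thus $\|F_H-F_{-H}\|_{L^\infty(Q)}\ge\eta$. By the Borsuk–Ulam theorem, $\mathsf E(F_H)=\mathsf E(F_{-H})$ for some $H$ on the sphere. One of these two maps has error at least $\eta/2$. $\square$

**Remark 3.9** (Depth) If $\sigma$ is analytic and not a polynomial, all its derivatives are nonzero at some point. As in [16], the Vandermonde argument of Corollary 2.9 then emulates each polynomial kick by a single layer of $O(m^d)$ neurons. For such activations, including tanh, Theorem 3.6 holds with depth and width both $O(\sqrt N)$.

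## 4 Conclusion

### 4.1 Main Results

The exponents of [18] for holomorphic maps, in the same norms, remain valid when the network must be exactly symplectic. No auxiliary dimensions are needed.

The only added hypothesis, apart from symplecticity, is injectivity. It cannot be dropped: by the stability of the Brouwer degree, a local diffeomorphism that is a uniform limit of homeomorphisms is injective on the open cube.

### 4.2 Related Results

Factorizations into kicks that match a symplectic map to a given Taylor order are standard in accelerator physics [7, 11]. They concern jets at a point, whereas (3.2) is uniform on a prescribed domain.

Section 3.1 uses the quadratic iteration of KAM theory, see [19]. The factors of $\Omega_s$ are sublevel sets of Lundin's extremal function of the real disc [15]. What makes the iteration converge with $O(n^d)$ factors is that, on these sets, the decomposition into kicks loses only a power of $\delta$.

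Lemma 2.2 is an invertible, horseshoe-type version of the sawtooth construction of [22, 24]. Undoing a computation after using its result is Bennett's device [3]. The storage of digits by baker-type maps follows Moore [17]. Step 1 of Lemma 2.5 is the classical multiplicative normalization of computer arithmetic. The use of binary digits in Proposition 2.6 is related to bit extraction [2].

### 4.3 Applications and Generalizations

#### 4.3.1 Hénon Maps

Let $\mathsf H_V(q,p)=(p,-q+\nabla V(p))$. Then $\mathsf K[V]=\mathsf H_V\circ\mathsf H_0^3$ and $\mathsf D[V]=\mathsf H_0^3\circ\mathsf H_{-V}$. Theorem 3.4 therefore gives a rate in Turaev's theorem for analytic maps: accuracy $\varepsilon$ requires only $O(\log^d(1/\varepsilon))$ Hénon-like maps, of degree $O(\log(1/\varepsilon))$. By Proposition 2.8, it also suffices to use $O(\log^{2d}(1/\varepsilon))$ Hénon-like maps of degree at most two.

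#### 4.3.2 Hamiltonian Flows

Consider a real-analytic Hamiltonian, possibly nonseparable and time-dependent, whose orbits starting in $Q$ exist up to time $T$. Its time-$T$ map satisfies our hypotheses. It therefore has an explicit symplectic approximation of accuracy $\varepsilon$ with $O(\log^d(1/\varepsilon))$ kicks and drifts. An integrator of fixed order $r$ generally needs about $\varepsilon^{-1/r}$ steps for this accuracy.

#### 4.3.3 Open Questions

We do not claim that the ReLU exponent is optimal, and Proposition 3.8 says nothing about discontinuously selected weights. The constructions of Section 2 use very large weights, and we do not know which exponents hold for bounded ones. Finally, because Lemma 3.3 is qualitative, our constants are not explicit for maps far from the identity.

## A Proof of Lemma 3.3

The argument is that of [1, 9], adapted to real symplectic maps; compare [4, 23]. Step 1 writes $G$ as a Hamiltonian flow. Step 2 makes the Hamiltonian polynomial. Step 3 discretizes the flow.

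**Step 1.** Affine symplectic maps are polynomial words, since unit triangular symplectic matrices generate $Sp(2d,\mathbb R)$. So we may assume $G(0)=0$ and $G'(0)=I$. Put $G_t(z)=G(tz)/t$ and $G_0=\mathrm{id}$.

The map $\mathcal G(t,z)=(t,G_t(z))$ is holomorphic near $[0,1]\times\mathbb D$. On this compact set it is injective and has invertible Jacobian. It is therefore biholomorphic on a convex complex neighbourhood.

Each $G_t$ is symplectic. Differentiating this identity in $t$ shows that $-G_t'^{\top}J\,\partial_tG_t$ has symmetric Jacobian in $z$. So this field is the gradient of a real holomorphic function $h(t,z)$. The function $H=h\circ\mathcal G^{-1}$ is holomorphic near the compact real set $\mathcal K=\mathcal G([0,1]\times\mathbb D)$, and
$$\partial_tG_t=J\nabla_zH(t,G_t).$$

**Step 2.** Compact subsets of $\mathbb R^{1+2d}$ are polynomially convex, and so have arbitrarily small compact polynomially convex neighbourhoods. By the Oka–Weil theorem, a function holomorphic near such a neighbourhood is a uniform limit of complex polynomials on it; see [20] for these facts.

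Taking real parts of the coefficients, we obtain real polynomials that converge to $H$, with all derivatives, on a fixed open complex neighbourhood $\mathcal N$ of $\mathcal K$. Choose $s$ with $\mathcal G([0,1]\times\overline{\Omega_s})\subset\mathcal N$. This choice does not depend on $\varepsilon$.

By Gronwall's inequality, some real polynomial $P(t,z)$ has the following property. For every $z\in\overline{\Omega_s}$, the backward flow of $J\nabla_zP$ from time $1$ to time $0$ exists at $G(z)$ and ends within $\varepsilon/2$ of $z$.

**Step 3.** By the last assertion of Lemma 3.1, $J\nabla_zP(t,\cdot)=\sum_\theta X_{\theta,t}$. This is a finite sum of fields of rotated kicks, each polynomial in $t$. The composition of the maps $\mathrm{id}-\tau X_{\theta,t}$ is a polynomial word, and on bounded sets it equals $\mathrm{id}-\tau J\nabla_zP(t,\cdot)+O(\tau^2)$.

This word is thus a consistent one-step method for the backward flow. The method converges uniformly on the compact set $G(\overline{\Omega_s})$ as $\tau\to0$. For a sufficiently small step, the composition of all steps is the required $A^{-1}$. $\square$
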